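# Locating the Stationary Points of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural goal in nonsmooth nonconvex optimization is to get close to an approximately stationary point. Algorithms that query a local oracle cannot do this efficiently, but that lower bound does not cover algorithms that read the weights of a ReLU network. We prove that these algorithms fail as well, provided that the Sink-of-Verifiable-Line problem is hard, as it is under known cryptographic assumptions. The result holds for networks with one hidden layer whose only approximately stationary point is the global minimizer. It excludes distances nearly as large as the distance guaranteed by the starting point, and it extends to the training of a single leaky ReLU neuron. We then show that the problem becomes tractable when the error is charged to the biases. Every output of backpropagation is a true generalized gradient of a network with arbitrarily close biases, and this yields a deterministic algorithm with a dimension-free iteration count.

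## 1 Introduction

This paper studies the cost of finding stationary points of a ReLU network whose weights are known. Given a network $f:\mathbb R^d\to\mathbb R$ that is bounded below, and tolerances $\delta,\varepsilon>0$, the task is to output a point $x$ with

$$
\min_{\|x'-x\|\le\delta}\ \operatorname{dist}\big(0,\partial f(x')\big)\le\varepsilon, \tag{1}
$$

where $\partial f$ is Clarke's generalized gradient. Networks are minimized over their inputs in adversarial attacks and in surrogate optimization, and piecewise linear training losses have the same form.

For smooth functions, gradient descent achieves (1) with $\delta=0$ in a number of steps polynomial in $1/\varepsilon$. For weakly convex functions, the subgradient method achieves it at a rate polynomial in $1/\delta$ and $1/\varepsilon$ [5]. ReLU networks belong to neither class. For general Lipschitz functions, Kornowski and Shamir [17] proved that (1) requires exponentially many queries to a local oracle. Finite-time guarantees are therefore usually stated for the weaker notion of Goldstein stationarity, which averages gradients taken at different points [21].

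The oracle bound works by hiding a direction from the algorithm, and writing the hard function down reveals that direction. Access to the weights is also known to matter: deterministic dimension-free algorithms for Goldstein stationarity are impossible with an oracle, but possible for a known network [13]. To our knowledge, it has remained open whether (1) can be achieved for a given ReLU network in time polynomial in its size, $1/\delta$ and $1/\varepsilon$.

We answer this question negatively, under a standard hardness assumption, and give a guarantee that can be achieved instead. Our results are the following:

- We reduce Sink-of-Verifiable-Line to (1) for normalized networks with one hidden layer. Hardness holds for $\delta=\varepsilon^{-(1-\zeta)}$ with any fixed $\zeta\in(0,1)$, whereas $\delta=\varepsilon^{-1}$ is trivial.
- Our networks have no approximately stationary point other than their global minimizer. It is nevertheless hard to close one percent of the initial optimality gap.
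- We extend the hardness of (1) to the training of one leaky ReLU neuron under the absolute loss.
- We show that, at any depth, each output of the chain rule is a generalized gradient after an arbitrarily small change of the biases.
- We give an efficient algorithm that finds an $\varepsilon$-stationary point of a network whose biases are close to the given ones.

## 2 Generalized Gradients and Near-Stationarity

We begin with the objects in (1). Norms are Euclidean unless marked, and $\sigma(z)=\max(z,0)$. A ReLU network with $N$ neurons is given by

$$
z_i=\langle w_i,x\rangle+\sum_{j<i}A_{ij}\sigma(z_j)+b_i,\qquad f(x)=\sum_{i=1}^N c_i\sigma(z_i),
$$

where $A$ is strictly lower triangular. We write $f_b$ when the biases vary. Inputs to algorithms are rational and written in binary.

**Definition 1.** The **generalized gradient** $\partial f(x)$ is the convex hull of all limits of gradients of $f$ at points converging to $x$ [4]. A point $x$ is **$\varepsilon$-stationary** if $\partial f(x)$ contains a vector of norm at most $\varepsilon$. It is **$(\delta,\varepsilon)$-near-stationary** if it satisfies (1).

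Backpropagation assigns a slope to each ReLU. For $s\in[0,1]^N$ it computes

$$
\beta_i=c_i+\sum_{j>i}A_{ji}\gamma_j,\qquad \gamma_i=s_i\beta_i,\qquad g(s)=\sum_i\gamma_iw_i. \tag{2}
$$

**Definition 2.** Slopes $s$ are **admissible** at $x$ if $s_i=1$ whenever $z_i>0$ and $s_i=0$ whenever $z_i<0$. In the notation of [12], $\nabla^\#f(x)$ is the set of vectors $g(s)$ with $s$ admissible.

A network has one hidden layer if $A=0$. In that case Clarke's sum rule gives $\partial f(x)\subseteq\nabla^\#f(x)$. To give the tolerances a meaning, we fix a scale.

**Definition 3.** A network with one hidden layer is **normalized** if $\|w_i\|\le1$ for all $i$, $\|c\|_1\le1$, and $f(0)-\inf f\le1$.

Normalized networks are 1-Lipschitz. The following case of Ekeland's principle gives a baseline for (1).

**Proposition 1.** *Let $f$ be Lipschitz and bounded below. For every $x$ and $\varepsilon>0$ there is an $\varepsilon$-stationary point $x'$ with $f(x')+\varepsilon\|x'-x\|\le f(x)$.*

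To see this, take a minimizer of $f+\varepsilon\|\cdot-x\|$ and apply the sum rule. In particular, the origin is $(1/\varepsilon,\varepsilon)$-near-stationary for every normalized network.

## 3 Inapproximability of Stationary Points

We now show that an efficient algorithm can barely improve on returning the origin. Our source problem is the one used to prove cryptographic hardness of Nash equilibria and of continuous local search [2, 11].

**Definition 4.** An instance of **Sink-of-Verifiable-Line** (SVL) consists of Boolean circuits $\mathrm{Succ}$ and $\mathrm{Ver}$, a string $v_0$, and an integer $T$ in binary. Put $v_{t+1}=\mathrm{Succ}(v_t)$. It is promised that, for $0\le t\le T$, $\mathrm{Ver}(t,v)=1$ exactly when $v=v_t$. The goal is to find $v_T$.

If one-way permutations and indistinguishability obfuscation for polynomial-size circuits exist, then SVL has no randomized polynomial-time algorithm [9], a result that builds on [2]. The promise version of Unique-End-of-Potential-Line also reduces to SVL: let $v_t$ record $t$ and the last vertex of potential at most $t$. Hence so do simple stochastic games and P-matrix linear complementarity [8].

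**Theorem 1.** *Fix $\zeta\in(0,1)$. In polynomial time, an SVL instance $I$ can be mapped to a normalized network $f$ with one hidden layer and a number $\varepsilon\in[1/\mathrm{poly}(|I|),1]$ such that:*

*(a) $f$ has a unique minimizer $x^*$, and $\|g\|>\varepsilon$ for all $x\ne x^*$ and all $g\in\nabla^\#f(x)$.*

*(b) The answer $v_T$ can be read from the signs of the coordinates of any $x$ with $\|x-x^*\|\le\varepsilon^{-(1-\zeta)}$.*

*(c) The same holds for any $x$ with $f(0)-f(x)\ge\frac1{100}\big(f(0)-f(x^*)\big)$.*

**Corollary 1.** *Suppose SVL has no randomized polynomial-time algorithm. Then no randomized algorithm finds a $(\delta,\varepsilon)$-near-stationary point of a normalized network in time polynomial in its encoding length and $1/\varepsilon$. This holds for $\delta=1$, and for $\delta=\varepsilon^{-(1-\zeta)}$ with any fixed $\zeta\in(0,1)$.*

By part (a), the hard networks satisfy the Polyak–Łojasiewicz inequality $\operatorname{dist}(0,\partial f)^2\ge\varepsilon^2(f-\min f)$ on the set $\{f\le f(0)\}$. For smooth functions this inequality gives linear convergence of gradient descent. By part (c), for ReLU networks it does not allow an efficient algorithm to close even one percent of the gap.

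**The construction.** The input is split into registers that form a binary counter, and the scales of the registers increase geometrically. A register can descend along one ray, whose direction encodes a vertex $v_t$. The larger registers determine which time $t$ is required. The network recognizes the ray using $\mathrm{Ver}$, so the reduction does not need to know $v_t$.

Left alone, an empty register would be stationary. We add a circuit, at a scale below all the registers, that reads the latest stored vertex and applies $\mathrm{Succ}$. Its output shifts the concave kinks slightly, which pushes the smallest empty register onto its ray. The counter can therefore stop only when every register is full. The largest register then displays $v_T$ at unit scale, where a crude approximation suffices to read it. Appendix A gives the details.

**Training a single neuron.** The same instances can be written as training problems. Let $\varphi(z)=\max(z,z/2)$ be the leaky ReLU.

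**Corollary 2.** *Suppose SVL has no randomized polynomial-time algorithm. Consider samples $(X_j,Y_j)_{j\le P}$ with $\|X_j\|\le1$ and $|Y_j|\le1$, and the loss*

$$
L(\vartheta)=\frac1P\sum_j\big|\varphi(\langle X_j,\vartheta\rangle)-Y_j\big|.
$$

*No randomized algorithm finds a $(1/2,\varepsilon)$-near-stationary point of $L$ in time polynomial in the encoding length and $1/\varepsilon$.*

## 4 Bias Perturbations and the Chain Rule

Condition (1) measures forward error, which is the distance to a solution of the given problem. One can instead measure backward error, which is the distance to a problem that the output solves. The backward error of the chain rule turns out to be zero.

Consider the identity function written as $\sigma(x)-\sigma(-x)$. With the convention $\sigma'(0)=0$, backpropagation returns the wrong derivative $0$ at the origin [14]. But $0$ is the correct derivative of $\sigma(x-\tau)-\sigma(-x-\tau)$ for every $\tau>0$. Such a repair is always possible.

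**Theorem 2.** *Let $f_b$ be any ReLU network and let $g\in\nabla^\#f_b(x)$. For every $\tau>0$ there are biases $b'$ with $\|b'-b\|_\infty\le\tau$ and $g\in\partial f_{b'}(x)$.*

The difficulty comes from fractional slopes. A neuron with a fractional slope must stay exactly at its kink, and the kinks that remain may be linearly dependent. To describe them, define

$$
\nu_i(s)=w_i+\sum_{j<i}A_{ij}s_j\nu_j(s),
$$

the gradient that the chain rule assigns to $z_i$.

**Definition 5.** Let $J(s)=\{i:0<s_i<1\}$, and let $s^\circ$ be $s$ with the entries in $J(s)$ set to zero. We call $s$ **basic** if the vectors $\nu_i(s^\circ)$, $i\in J(s)$, are linearly independent.

Two lemmas yield Theorem 2. The first is a local form of the fact, due to Jordan and Dimakis [12], that the chain rule returns generalized gradients for networks in general position. Its hypothesis is the linear independence kink qualification of [10].

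**Lemma 1.** *If $s$ is basic and admissible at $x$, and $z_i=0$ exactly for $i\in J(s)$, then $g(s)\in\partial f(x)$.*

**Lemma 2.** *For every $s\in[0,1]^N$ there is a basic $s'$ with $g(s')=g(s)$ and with $s'_i=s_i$ for all $i\notin J(s)$. For rational data, $s'$ can be computed in polynomial time.*

Although $g(s)$ is nonlinear in $s$, it is linear in the variables $\gamma$ of (2). We prove Lemma 2 by a Carathéodory argument in those variables. The proofs are in Appendix B.

## 5 Computing Stationary Points With Small Backward Error

The two lemmas turn a stationary point of a smoothed network into a stationary point of an actual ReLU network. The running time depends on how much the network amplifies signals.

**Definition 6.** For $\kappa\ge1$, a network is **$\kappa$-bounded** if $\|\nu_i(s)\|\le\kappa$, $\|\beta(s)\|_1\le\kappa$ and $\sum_j|A_{ij}|\le\kappa$ for all $i$ and all $s\in[0,1]^N$.

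Normalized networks are 1-bounded. At any fixed depth, $\kappa$ can be taken polynomial in $N$, $d$ and the largest weight.

**Theorem 3.** *Let $f_b$ be $\kappa$-bounded with $f_b(0)-\inf f_b\le\Delta$. Given the network, $\kappa$, and $\varepsilon,\tau>0$, a deterministic algorithm returns $x$ and $b'$ such that $x$ is an $\varepsilon$-stationary point of $f_{b'}$ and*

$$
\|b'-b\|_\infty\le\tau,\qquad \sup|f_{b'}-f_b|\le\kappa\tau .
$$

*It uses at most $1+6\kappa^4(\Delta+\tau)/(\tau\varepsilon^2)$ forward and backward passes. Its running time is polynomial in this number and the encoding length.*

**The algorithm.** Replace each ReLU by a quadratic on a short interval around zero, and run gradient descent until the gradient has norm at most $\varepsilon$. Make the resulting slopes basic by Lemma 2. Then shift the biases so that the neurons with fractional slopes lie exactly at their kinks and all others lie strictly on the correct side. Lemma 1 certifies the output. The analysis is in Appendix C.

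For normalized networks and $\tau,\varepsilon\le1$, this takes $O(1/(\tau\varepsilon^2))$ passes. Thus, on the networks of Theorem 1, inverse-polynomial backward error is easy while polynomially large forward error is hard.

## 6 Related Work

**Oracle complexity:** The closest results are the oracle lower bounds for near-stationarity [17] and for decreasing a function whose nearly stationary points are all global minima [16]. Theorem 1 gives counterparts of both for explicit networks with one hidden layer. The oracle bounds are unconditional, and [17] allows constant $\varepsilon$. Ours is conditional and uses inverse-polynomial $\varepsilon$, but applies to every polynomial-time algorithm. The idea of a narrow descent channel leaving the tip of a cone comes from [17]. For Goldstein stationarity, see [13, 15, 21]. Smoothing the activations of a known network, which is the first step of our algorithm, was used in [13].

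**Complexity of stationarity:** Finding stationary points of smooth functions over a box is CLS-complete [6], even for quadratics [7]. These results need superpolynomially small relative accuracy, since gradient descent succeeds otherwise. Testing stationarity at a prescribed point of a piecewise affine function is also hard [19, 20], which does not imply that finding some stationary point is hard. Our counter keeps checkpoints as in Bennett's pebbling strategy [1], which was applied to SVL in [2, 11]. Simulating gates by penalties at geometrically decreasing scales is a device also used in [7].

**Correctness of the chain rule:** Outputs of backpropagation need not be generalized gradients [14], and are modelled by conservative fields [3]. They are generalized gradients under nondegeneracy conditions [10, 12], and under suitable conditions when the biases are among the variables being differentiated [18]. Theorem 2 assumes no nondegeneracy, and it produces a single perturbed network whose biases are then held fixed.

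## 7 Conclusion and Future Work

Assuming SVL is hard, knowing the weights of a ReLU network does not make near-stationarity tractable, even with one hidden layer and no spurious stationary points. Stationarity for a network with nearby biases can be reached efficiently.

We do not know whether hardness persists at constant $\varepsilon$. Our reduction uses the uniqueness promise of SVL, and we do not know whether the problem is CLS-hard. It also uses parameters of widely different magnitudes, each with polynomially many bits, so the case of small integer parameters remains open.

# Appendix

## A Hardness Proofs

We first build an unnormalized network $f$, and rescale it in Section A.3.

### A.1 The Construction

**Words.** Let $n\ge1$ be minimal with $2^n\ge T$. For $0\le t<2^{n+1}$, the *word* $u^t\in\{-1,1\}^m$ lists the following, with $+1$ for true:

- the binary digits of $t$, with the digit of $2^k$ in position $k$ for $k=0,\dots,n$;
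- the string $v_{\min(t,T)}$;
- the values, on these inputs, of all gates of a circuit computing $(t,v)\mapsto\mathrm{Ver}(\min(t,T),v)$.

Let $\Phi$ be the usual gate-by-gate 3-CNF stating that this circuit is evaluated correctly and accepts. By the promise, its satisfying assignments are exactly the words. Let $\Phi_k$ be $\Phi$ together with unit clauses stating that digit $k$ is one and all lower digits are zero. We repeat literals so that every clause has exactly three.

**The seed circuit.** This Boolean circuit receives $n+1$ strings of $m$ bits, numbered $0,\dots,n$. It finds the smallest $k$ such that string $k$ is true in position $k$. If that string is a word $u^t$ with $t<2^{n+1}-1$, it outputs $u^{t+1}$. If there is no such $k$, it outputs $u^1$. Its behaviour in other cases is irrelevant.

The circuit can be built in polynomial time. Number its nodes $1,\dots,G$ in topological order, each being an input or a NAND gate. Let $o(i)$ be the node giving output bit $i$.

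**Variables and scales.** The variables form *blocks*. For $k=0,\dots,n$, register $k$ is the block $(a_k,y_k)\in\mathbb R\times\mathbb R^m$. Each node $h$ has a block consisting of one variable $q_h$. For a small $\theta>0$ fixed below, put

$$
r_k=\theta^{\,n-k},\qquad \rho_h=\theta^{\,n+h},\qquad \eta=\theta^{\,n+G+1},\qquad p_i=\eta\Big(\frac{2q_{o(i)}}{\rho_{o(i)}}-1\Big).
$$

We call $p$ the *seed*.

**Node terms.** If $h$ is the input node for bit $i$ of string $k$, let $\alpha_h=4y_{k,i}/r_k-2$. If $h$ is the NAND of $h'$ and $h''$, let $\alpha_h=5-3q_{h'}/\rho_{h'}-3q_{h''}/\rho_{h''}$. Define

$$
E_h=|q_h-\rho_h\alpha_h|+2\sigma(-q_h)+2\sigma(q_h-\rho_h).
$$

**Register terms.** Fix $k$ and write $(a,y)=(a_k,y_k)$. The *checks* of register $k$ are the following affine functions.

- For each clause of $\Phi_k$, the check is $-\ell_1-\ell_2-\ell_3-2a$, where each literal $\ell_j$ is the corresponding $y_i$ or $-y_i$.
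- For each $l>k$, put $\omega_l=r_ka_l/r_l$. The two checks are $y_l-2\omega_l$ and $-y_l-2(r_k-\omega_l)$. Here $y_l$ is coordinate $l$ of $y$.

Let $Q\ge1$ bound the number of checks of any register, and put $M=10Q+2$. Define

$$
\begin{aligned}
R_k={}&3mM\big(\sigma(-a)+\sigma(a-r_k)\big)+(mM+1)\,\sigma(r_k-a)\\
&+\sum_i M\big(|y_i-a|+|y_i+a|-|y_i+p_i|\big)+2\sum_{\text{checks }\chi}\sigma(\chi).
\end{aligned}
$$

We call the four parts the *walls*, the *reward*, the *bit terms* and the *check terms*.

**The network.** Let $f=\sum_kR_k+\sum_hE_h$. Writing $|z|=\sigma(z)+\sigma(-z)$ makes this a network with one hidden layer. The number $C=\|c\|_1$ is polynomial in $|I|$ and does not depend on $\theta$. Set

$$
\theta=\frac1{2000\,C},\qquad \varepsilon_0=\frac1{4(m+1)} .
$$

All parameters have polynomially many bits.

The neurons of $R_k$ are *owned* by register $k$, and those of $E_h$ by node $h$. By inspection, a neuron's weights have $\ell_1$ norm at most $5$ on its owner's block and at most $6\theta$ outside that block. All biases have absolute value at most $2$.

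### A.2 The Stationary Points

Fix $x$ and admissible slopes $s$ with $\|g(s)\|\le\varepsilon_0$. For a direction $\xi$ supported on one block with $\|\xi\|_\infty\le1$, let

$$
D(\xi)=\sum_{i\text{ owned by the block}}c_is_i\langle w_i,\xi\rangle .
$$

The other neurons contribute at most $6\theta C$ to $\langle g(s),\xi\rangle$ in absolute value. Therefore

$$
|D(\xi)|\le\varepsilon_0\sqrt{m+1}+6\theta C<1. \tag{3}
$$

We exclude configurations by exhibiting a direction that violates (3). A term $|z|$ contributes the derivative of $z$ along $\xi$ times $\operatorname{sign}z$, where $\operatorname{sign}0$ stands for some number in $[-1,1]$. The check terms of a register always contribute at most $10Q$ in absolute value.

**Claim A.1.** *For all $h$ and $k$, we have $q_h\in[0,\rho_h]$ and $a_k\in[0,r_k]$. In particular $\|p\|_\infty\le\eta$.*

*Proof.* If $q_h$ is outside its interval, the outward coordinate direction has $D\ge2-1=1$. If $a_k$ is outside its interval, then in the outward coordinate direction the walls contribute $3mM$, the reward at least $0$, and the bit terms at least $-2mM$. So $D\ge mM-10Q\ge2$. ∎

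In the next four claims, $(a,y)$ denotes register $k$.

**Claim A.2.** *We have $y=au$ for some $u\in\{-1,1\}^m$.*

*Proof.* If $|y_i|>a$, increasing $|y_i|$ gives $D\ge M-10Q=2$. If $|y_i|<a$ and $y_i\ne-p_i$, the bit term has slope $\pm M$ in $y_i$, so $|D|\ge2$ in that coordinate. Hence each coordinate either satisfies $|y_i|=a$ or is *undecided*, meaning that $|y_i|<a$ and $y_i=-p_i$.

Suppose some coordinate is undecided, so that $a>0$. Let $\xi$ have entry $1$ at $a$, entry $0$ at the undecided coordinates, and entry $\operatorname{sign}y_i$ at the others. An undecided bit term contributes $2M$, and every other bit term contributes at least $M$. The walls contribute at least $0$, and the reward at least $-(mM+1)$. Thus

$$
D(\xi)\ge(m+1)M-(mM+1)-10Q=1,
$$

contradicting (3). ∎

Define

$$
t_k=2^k+\sum_{l>k:\ a_l=r_l}2^l .
$$

Call register $k$ *low* if $a_k\le\eta$, and *full* if $a_k=r_k$ and $y_k=r_ku^{t_k}$.

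**Claim A.3.** *Suppose every register above $k$ is low or full. Let $y=au$ with $u\in\{-1,1\}^m$, and let $\xi=(1,u)$.*

*(i) If $u=u^{t_k}$, the check terms contribute at most $0$ to $D(\xi)$, and exactly $0$ when $a>0$.*

*(ii) If $u\ne u^{t_k}$ and $a\ge\eta$, they contribute at least $2$.*

*Proof.* A clause check has value $ja$ and derivative $j$ along $\xi$. Here $j=1$ if $u$ violates the clause, and $j\le-1$ otherwise.

Now let $l>k$. If register $l$ is full, its two checks have values $au_l-2r_k<0$ and $-au_l$. If it is low, then $0\le\omega_l\le\theta\eta$, and the values are $au_l-2\omega_l$ and $-au_l-2r_k+2\omega_l<0$. In both cases one check is strictly negative and contributes nothing. If $u_l$ agrees with digit $l$ of $t_k$, the other check has value at most $-a$ and derivative $-1$. If it disagrees, that check has value at least $a-2\theta\eta$ and derivative $1$.

The only $u$ that satisfies $\Phi_k$ and agrees with all these digits is $u^{t_k}$. In case (i), every check is therefore nonpositive. A check can vanish only if $a=0$, and then its derivative is negative. In case (ii), every check is either strictly negative or strictly positive with derivative $1$, and at least one is positive. ∎

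**Claim A.4.** *Every register is low or full. Moreover, $a_k\ge\eta$ implies $y_k=a_ku^{t_k}$.*

*Proof.* We use downward induction on $k$. Write $y=au$, let $\xi=(1,u)$, and suppose $a\ge\eta$. Each bit term contributes at least $M$, the walls at least $0$, and the reward at least $-(mM+1)$. If $u\ne u^{t_k}$, Claim A.3(ii) gives $D(\xi)\ge1$. Hence $u=u^{t_k}$.

Suppose further that $\eta<a<r_k$. Then $y_i+p_i$ is nonzero with sign $u_i$, so each bit term contributes exactly $M$. The walls and check terms contribute $0$, and the reward contributes $-(mM+1)$. So $D(\xi)=-1$, contradicting (3). ∎

**Claim A.5.** *If $p=\eta u^{t_k}$, then register $k$ is not low.*

*Proof.* Write $u=u^{t_k}$ and suppose $a\le\eta$. We first show that $y=au$. This follows from Claim A.2 if $a=0$, and from Claim A.4 if $a=\eta$.

Let $0<a<\eta$ and suppose $y_i=-au_i$ for some $i$. Move coordinate $i$ in direction $u_i$. The term $|y_i-au_i|$ contributes $-1$, and the term $|y_i+au_i|$ contributes at most $1$. The term $-|y_i+p_i|$ contributes $-1$, because $y_i+p_i=(\eta-a)u_i$. So $D\le-M+10Q=-2$, a contradiction. Hence $y=au$.

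Now take $\xi=(1,u)$. Since $y_i+p_i=(a+\eta)u_i$, each bit term contributes at most $M$. The walls contribute at most $0$ because $a<r_k$, and so do the check terms by Claim A.3(i). The reward contributes $-(mM+1)$. Thus $D(\xi)\le-1$, contradicting (3). ∎

**Claim A.6.** *Run the seed circuit on the input whose string $k$ is $u^{t_k}$ if register $k$ is full, and is all false if it is low. Then $q_h/\rho_h\in\{0,1\}$ is the value of node $h$.*

*Proof.* If $\alpha_h>1$ and $q_h<\rho_h$, increasing $q_h$ gives $D\le-1$. So $\alpha_h>1$ forces $q_h=\rho_h$. Likewise, $\alpha_h<0$ forces $q_h=0$.

An input node of a full register has $\alpha_h=2$ if its bit is true, and $\alpha_h=-6$ otherwise. An input node of a low register has $\alpha_h\le4\theta-2<0$. Inductively, a NAND node has $\alpha_h=-1$ if both predecessors are true, and $\alpha_h\ge2$ otherwise. ∎

**Lemma 3.** *There is exactly one point $x^*$ at which $\nabla^\#f$ contains a vector of norm at most $\varepsilon_0$. It has $y_n=u^{2^n}$, and $f(x)\ge f(x^*)+\varepsilon_0\|x-x^*\|$ for all $x$.*

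*Proof.* Take such a point. Suppose some register is low, and let $j$ be the smallest index of a low register. Let $t$ be the sum of $2^l$ over the full registers. All registers below $j$ are full, so $t_j=t+1$.

If some register is full, the one of smallest index holds $u^t$, and the seed circuit selects it. If none is full, then $t=0$. In both cases Claim A.6 gives $p=\eta u^{t+1}=\eta u^{t_j}$, which contradicts Claim A.5.

So all registers are full. This determines the registers, and Claim A.6 determines the remaining variables. Hence there is at most one such point, and it has $y_n=u^{2^n}$.

Claim A.7 below shows, independently, that $f$ is bounded below. Existence and the growth inequality then follow from Proposition 1 and $\partial f\subseteq\nabla^\#f$. ∎

### A.3 Proof of Theorem 1

Let $F=f-(mM+1)\sum_kr_k$. From now on $\operatorname{sign}0=1$.

**Claim A.7.** *We have $F\ge-1-3\theta$ everywhere, and $F(x)\ge-3\theta$ unless $\operatorname{sign}y_n=u^{2^n}$. Also $-\theta\le F(0)\le12\theta$ and $\inf F\le-1+13\theta$.*

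*Proof.* Let $Z=\sum_h\operatorname{dist}(q_h,[0,\rho_h])$. Then $\sum_hE_h\ge2Z$ and $\|p\|_\infty\le\eta+2\theta Z$. Replacing $p$ by $0$ changes $\sum_kR_k$ by at most $C\|p\|_\infty\le\theta+Z$. So $F\ge\sum_k\tilde R_k-\theta$, where $\tilde R_k$ is $R_k-(mM+1)r_k$ evaluated with $p=0$.

Consider one register $(a,y)$. If $a<0$, then $\tilde R_k\ge0$, since the bit terms are nonnegative when $p=0$. If $a\ge0$, put $u=\operatorname{sign}y$ and $e=\|y-au\|_1$. The identity $|y_i-a|+|y_i+a|-|y_i|=a+|y_i-au_i|$ gives

$$
\tilde R_k\ge-\min(a,r_k)+Me+2\sum_\chi\sigma(\chi)\ge-r_k .
$$

If $u$ violates a clause of $\Phi_k$, the check of that clause is at least $a-3e$. Then $\tilde R_k\ge-a+Me+2(a-3e)\ge0$. The only assignment satisfying $\Phi_n$ is $u^{2^n}$, and $\sum_{k<n}r_k\le2\theta$. This proves the first sentence.

Now consider the origin, and the point with $(a_n,y_n)=(1,u^{2^n})$ and all other variables zero. At both points the check terms vanish, the seed changes the bit terms by at most $\theta$ in total, and $0\le\sum_hE_h\le6\sum_h\rho_h\le12\theta$. At the origin, all $\tilde R_k$ vanish and the seed only lowers the value. At the second point, $\sum_k\tilde R_k=-1$. This proves the second sentence. ∎

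The gap $f(0)-f(x^*)$ thus lies in $[1-14\theta,1+15\theta]$. A point with $\operatorname{sign}y_n\ne u^{2^n}$ improves on $f(0)$ by at most $15\theta$, which is less than $(1-14\theta)/100$. Since $u^{2^n}$ contains $v_T$, property (c) holds for $f$. It is preserved by rescaling.

Let $\lambda=\max\{3C,(16(m+1))^{\lceil1/\zeta\rceil}\}$. The final network and tolerance are

$$
\tfrac12f(x/\lambda)=\sum_i\frac{3c_i}{\lambda}\,\sigma\Big(\Big\langle \frac{w_i}6,x\Big\rangle+\frac{\lambda b_i}6\Big),\qquad \varepsilon=\frac{\varepsilon_0}{2\lambda}.
$$

This network is normalized, and (a) follows from Lemma 3. Its minimizer has $y_n=\lambda u^{2^n}$, so every point within distance $\lambda/2$ has the same signs in these coordinates. Finally, $\varepsilon^{-\zeta}\ge\lambda^\zeta\ge16(m+1)$, so

$$
\frac\lambda2=\frac1{16(m+1)\varepsilon}\ge\varepsilon^{-(1-\zeta)} .
$$

This proves (b). Corollary 1 follows from (a), (b) and $\partial f\subseteq\nabla^\#f$. ∎

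### A.4 Proof of Corollary 2

Take the unnormalized network $f$. Let $\vartheta=(x,x_0)$ and $z_i=\langle w_i,x\rangle+b_ix_0$, and write $\ell(z,Y)=|\varphi(z)-Y|$. For $Y>0$,

$$
\begin{aligned}
\tfrac45\ell(z,0)+\tfrac25\ell(-z,Y)&=\sigma(z)+\tfrac45\sigma(-z-Y)+\tfrac25Y,\\
\tfrac43\ell(z,Y)+\tfrac23\ell(-z,Y)&=-\sigma(z)+\tfrac83\sigma(z-Y)+\tfrac43\sigma(-z-Y)+2Y.
\end{aligned}
$$

Scaling a sample and its label by a positive constant scales its loss by that constant. So two samples per neuron, and one further sample, give a total loss of

$$
\text{const}+\sum_ic_i\sigma(z_i)+H+22C\,\ell(x_0,1).
$$

Here $H$ is a combination of terms $\sigma(\pm z_i-Y)$ with nonnegative coefficients that sum to at most $4C$.

Consider an $(\varepsilon_0/2)$-stationary point of this loss, and apply the sum rule. If $x_0\ne1$, every slope of the last term has absolute value at least $11C$, while the other terms contribute at most $10C$ in that coordinate. Hence $x_0=1$. The $x$-part of the small generalized gradient is then $g+g'$, where $g\in\nabla^\#f(x)$ and $g'$ comes from $H$.

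Suppose some $|z_i|\ge Y$, where $Y>2$. Then $\|x\|\ge(Y-2)/6$. Since $|b_i|\le2$, we have $\langle g',x\rangle\ge0$. Using $s_iz_i=\sigma(z_i)$, Lemma 3, $f(x^*)\ge-2$ and $\|x^*\|\le\sqrt d$, we get

$$
\langle g,x\rangle\ge f(x)-2C\ge\varepsilon_0\|x\|-\sqrt d-2-2C .
$$

For a sufficiently large polynomial $Y$, this exceeds $\varepsilon_0\|x\|/2$, a contradiction. So $g'=0$, and $x=x^*$ by Lemma 3.

Every point within distance $1/2$ of $(x^*,1)$ reveals $v_T$. Averaging the losses and scaling all samples into the unit ball only divides the tolerance by a polynomial. ∎

## B Chain Rule Proofs

### B.1 Preliminaries

Substituting $w_i=\nu_i(s)-\sum_jA_{ij}s_j\nu_j(s)$ shows that, for every $\lambda\in\mathbb R^N$,

$$
\sum_i\lambda_iw_i=\sum_i\big(\lambda_i-s_i(A^\top\lambda)_i\big)\,\nu_i(s). \tag{4}
$$

Apply (4) with $\lambda=\gamma(s')$ and with $\lambda=\gamma(s)$, using $A^\top\gamma=\beta-c$. Subtracting gives

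$$
g(s')-g(s)=\sum_i(s'_i-s_i)\,\beta_i(s')\,\nu_i(s). \tag{5}
$$

Neither $\beta_i$ nor $\nu_i$ depends on the $i$th slope, so $g$ is affine in each slope separately.

We also use the fact that the biases control the preactivations. For any $x$ and any target $z'\in\mathbb R^N$, the biases

$$
b'_i=z'_i-\langle w_i,x\rangle-\sum_{j<i}A_{ij}\sigma(z'_j) \tag{6}
$$

produce the preactivations $z'$ at $x$.

### B.2 Proof of Lemma 1

Let $J=J(s)$, and let $e\in\{0,1\}^N$ agree with $s$ outside $J$. Subtracting the two recursions for $\nu$ gives

$$
\nu_i(e)-\nu_i(s^\circ)=\sum_{j<i}A_{ij}s^\circ_j\big(\nu_j(e)-\nu_j(s^\circ)\big)+\sum_{j\in J,\ j<i}A_{ij}e_j\nu_j(e).
$$

By induction, each difference lies in the span of $\{\nu_j(e):j\in J\}$. That span therefore contains the $|J|$ independent vectors $\nu_i(s^\circ)$, $i\in J$. So the vectors $\nu_i(e)$, $i\in J$, are independent too.

Choose $\xi$ with $\langle\nu_i(e),\xi\rangle=2e_i-1$ for all $i\in J$. For small $t>0$, induction on $i$ shows that

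$$
z_i(x+t\xi)=z_i(x)+t\langle\nu_i(e),\xi\rangle,
$$

and that this number is positive if $e_i=1$ and negative if $e_i=0$. Thus $f$ is affine near $x+t\xi$ with gradient $g(e)$. Letting $t\to0$ gives $g(e)\in\partial f(x)$. Since $g$ is affine in each slope, $g(s)$ is a convex combination of the vectors $g(e)$. ∎

### B.3 Proof of Lemma 2

We maintain a set $J$, slopes $s'_i\in\{0,1\}$ for $i\notin J$, and a vector $\gamma$. With $\beta=c+A^\top\gamma$, the invariants are

$$
\sum_i\gamma_iw_i=g(s),\qquad \gamma_i=s'_i\beta_i\ \ (i\notin J),\qquad \gamma_i(\gamma_i-\beta_i)\le0\ \ (i\in J).
$$

Initially $J=J(s)$, $\gamma=\gamma(s)$, and $s'=s$ outside $J$. Let $s^\circ$ equal $s'$ outside the current set $J$ and $0$ on it. Repeat the following steps while one applies.

1. If some $i\in J$ has $\gamma_i=0$ or $\gamma_i=\beta_i$, remove it from $J$ and set $s'_i$ to $0$ or $1$ accordingly.
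2. Otherwise, if there is a nontrivial relation $\sum_{i\in J}\lambda_i\nu_i(s^\circ)=0$, extend $\lambda$ by setting $\lambda_i=s'_i(A^\top\lambda)_i$ for $i\notin J$, in decreasing order of $i$. Replace $\gamma$ by $\gamma+t\lambda$, where $t>0$ is the smallest value at which step 1 applies.

In step 2, equation (4) gives $\sum_i\lambda_iw_i=0$, so the first invariant is preserved. The second is preserved by the definition of $\lambda$. The third holds strictly before the move, and so holds up to time $t$ by continuity.

The value $t$ exists. The largest index $i$ with $\lambda_i\ne0$ lies in $J$. Along the ray, $\beta_i$ is constant and $\gamma_i$ moves at a nonzero rate, so $\gamma_i$ eventually reaches $0$ or $\beta_i$.

Each use of step 2 is followed by a removal from $J$, so there are at most $2N$ steps. At the end, set $s'_i=\gamma_i/\beta_i\in(0,1)$ for $i\in J$. Then $s'$ is basic and $\gamma$ solves (2) for $s'$. Hence $g(s')=g(s)$.

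For rational data, each direction $\lambda$ is found by Gaussian elimination from the weights and a 0/1 pattern, so it has polynomially many bits. The step lengths solve a nonsingular triangular linear system, whose $k$th equation is the equality reached in the $k$th move. The coefficients of that system have polynomially many bits, and hence so do the step lengths. ∎

### B.4 Proof of Theorem 2

Write $g=g(s)$ with $s$ admissible, and take $s'$ from Lemma 2. Fix $\mu>0$. If $z_i\ne0$, set $z'_i=z_i$; in this case $s'_i=s_i$. If $z_i=0$, set $z'_i$ to $\mu$, $-\mu$ or $0$, according as $s'_i$ is $1$, $0$ or fractional.

Define $b'$ by (6). Lemma 1 gives $g=g(s')\in\partial f_{b'}(x)$. Since $b'\to b$ as $\mu\to0$, the theorem follows. ∎

## C Proof of Theorem 3

**Sensitivity.** Suppose that, at a fixed input, the biases are changed by a vector $\Delta b$ and an error $e_i$ is added to each activation. Let $S$ be the diagonal matrix of the secant slopes $s_i\in[0,1]$ of $\sigma$ between the old and new preactivations. The change $\Delta h$ in the activations satisfies $\Delta h=S(A\Delta h+\Delta b)+e$. By (2), $c=\beta-A^\top S\beta$ with $\beta=\beta(s)$. So the change in the output satisfies

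$$
|c^\top\Delta h|=|\beta^\top(S\Delta b+e)|\le\kappa\big(\|\Delta b\|_\infty+\|e\|_\infty\big). \tag{7}
$$

In particular, $\|b'-b\|_\infty\le\tau$ implies $\sup|f_{b'}-f_b|\le\kappa\tau$.

**Smoothing.** Let $\mu=\tau/(4\kappa)$. Define $\sigma_\mu(z)=(z+\mu)^2/(4\mu)$ for $|z|\le\mu$, and $\sigma_\mu=\sigma$ elsewhere. Then $|\sigma_\mu-\sigma|\le\mu/4$. The derivative $\sigma_\mu'$ takes values in $[0,1]$ and is $1/(2\mu)$-Lipschitz.

Let $\hat f$ be the network with activation $\sigma_\mu$. By (7), $\hat f(0)-\inf\hat f\le\Delta+\tau$. Its gradient is $g(s)$, where $s_i$ is $\sigma_\mu'$ evaluated at the $i$th preactivation. That preactivation has gradient $\nu_i(s)$, so it is $\kappa$-Lipschitz. By (5),

$$
\|g(s')-g(s)\|\le\kappa^2\|s'-s\|_\infty .
$$

Hence $\nabla\hat f$ is Lipschitz with constant $\Lambda=\kappa^3/(2\mu)=2\kappa^4/\tau$.

**Descent in finite precision.** In each forward pass, round every preactivation to a multiple of a number $\upsilon\le\mu$ before applying $\sigma_\mu$. Call the rounded values $\tilde z_i$, and put $s_i=\sigma_\mu'(\tilde z_i)$. The accumulated error in any preactivation is at most $\upsilon N\kappa^N$. So some $\upsilon$ with polynomially many bits guarantees $\|g(s)-\nabla\hat f(x)\|\le\varepsilon/8$. We compute $g(s)$ exactly.

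Start at $x=0$, and stop when $\|g(s)\|\le\varepsilon$. Otherwise, round the entries of $g(s)$ to multiples of $\varepsilon/(8d)$, obtaining $\tilde g$, and move to $x-\tilde g/\Lambda$. Such a step has $\|\nabla\hat f(x)\|\ge7\varepsilon/8$ and $\|\tilde g-\nabla\hat f(x)\|\le\varepsilon/4$. It therefore decreases $\hat f$ by at least

$$
\frac{\|\nabla\hat f(x)\|^2-\|\tilde g-\nabla\hat f(x)\|^2}{2\Lambda}\ge\frac{\varepsilon^2}{3\Lambda}.
$$

So there are at most $6\kappa^4(\Delta+\tau)/(\tau\varepsilon^2)$ steps. The iterates stay on a fixed grid and move by bounded amounts, so their encoding length is polynomial.

**Returning to a ReLU network.** Apply Lemma 2 to the final slopes $s$ to obtain $s'$. If $s_i\in\{0,1\}$, then $|\tilde z_i|\ge\mu$ with the matching sign, and we set $z'_i=\tilde z_i$. Otherwise $|\tilde z_i|<\mu$, and we set $z'_i$ to $\mu$, $-\mu$ or $0$, according as $s'_i$ is $1$, $0$ or fractional. Define $b'$ by (6).

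By Lemma 1, $g(s)=g(s')\in\partial f_{b'}(x)$, so $x$ is $\varepsilon$-stationary for $f_{b'}$. Finally, $|z'_i-\tilde z_i|\le2\mu$ and $|\sigma(z'_j)-\sigma_\mu(\tilde z_j)|\le\mu$ for all $i$ and $j$. Therefore

$$
|b'_i-b_i|\le2\mu+\kappa\mu+\upsilon\le4\kappa\mu=\tau. \qquad ∎
$$
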